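# Exact Least-Squares Non-Orthogonal Joint Diagonalization by Semidefinite Programming at Constant SNR in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weighted least-squares (LS) criterion for non-orthogonal joint diagonalization is nonconvex and need not attain its infimum. We propose a semidefinite relaxation that needs no initialization, whitening or positive definite target, and we prove that it is exact at a signal-to-noise ratio (SNR) independent of the dimension. The result concerns a fixed number $K\ge 8$ of Hermitian or real symmetric targets with additive Gaussian noise. The mixing matrix is a tall Gaussian matrix with aspect ratio bounded away from zero and one, or its square reduction. The diagonal profiles are independent, with a common bounded density of compact support that avoids the origin. Below a constant noise level, and with probability tending to one as the dimension grows, the criterion has an essentially unique global minimizer, the relaxation returns it, and it is close to the mixing matrix in spectral norm. The noise may be polynomially larger than the separation between the profiles.**

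***Index Terms*—Blind source separation (BSS), global optimality, joint diagonalization, semidefinite programming.**

## I. Introduction

LET $A_1,\dots,A_K$ be Hermitian $N\times N$ "target matrices" over $\mathbb F=\mathbb R$ or $\mathbb C$, and let $M\le N$. Non-orthogonal joint diagonalization in the LS sense asks for $B\in\mathbb F^{N\times M}$ and real diagonal $\Lambda_1,\dots,\Lambda_K$ that minimize

$$C_{LS}=\sum_{k=1}^K w_k\|A_k-B\Lambda_kB^H\|_F^2 ,\qquad w_k>0. \tag{1}$$

We call $\lambda_j=((\Lambda_1)_{jj},\dots,(\Lambda_K)_{jj})^T$ the *profile* of source $j$.

Yeredor [1] advocated (1) as a way to avoid hard whitening in BSS, and proposed the AC–DC algorithm for it. Under white Gaussian perturbations and matching weights, the global minimizer of (1) is the maximum likelihood estimate. The analysis in [1], however, concerns stationary points. It does not say whether a global minimizer exists or how to find it. Both questions are serious, because best low-rank tensor approximations can fail to exist [2] and are NP-hard to compute in general [3].

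The positive results known to us are of two kinds.

- *Estimation by other means.* Algebraic methods estimate $B$ without minimizing (1). The bounds of Goyal *et al.* [4] and of He and Kressner [5] amplify the noise by polynomial factors in the dimension. Bi *et al.* [6] recently obtained sharp sample-complexity rates for the related problem with sample covariance targets.
- *Local statements about the minimizer.* Evert and De Lathauwer [7] guarantee existence in a Frobenius ball around a noise-free tensor, with a radius governed by eigenvalue gaps. Cifuentes *et al.* [8] show that semidefinite relaxations of many nearest-point problems are exact for sufficiently small noise.

When $K$ is fixed and $M$ is proportional to $N$, some two profiles form an angle $O(N^{-1/(K-1)})$. The noise-free set is then within a vanishing distance of a nonidentifiable one. At constant SNR, on the other hand, the noise has Frobenius norm of order $\sqrt N$. This is far outside the reach of local results.

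In this paper we show that (1) can nevertheless be minimized *exactly* at constant SNR, by one semidefinite program. This holds with high probability in the Gaussian model of Section III, which has $K\ge8$, random profiles and a random mixing matrix of bounded condition number. The model is patterned on the experiment in [1, Sec. IV].

The relaxation combines two known objects. One is the Koszul flattening of Strassen [9] and Landsberg and Ottaviani [10], used for exact tensor decomposition in [11]. The other is the convex envelope of the squared Frobenius norm under a rank constraint [12], [13]. Our contribution is an explicit certificate and the proof that it survives at constant SNR. The closest results in spirit concern phase synchronization [14], [15]. As there, the difficulty is that the certificate depends on the unknown minimizer, and hence on the noise. We also borrow the continuity method [16] and the idea of Wegner's estimate [17] from random matrix theory.

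Section II gives the algorithm and the certificate. Section III states the main theorem, and Section IV proves it. Section V concludes. Three general inequalities are proved in the Appendix.

## II. Minimization Algorithm

Replacing $A_k$ by $\sqrt{w_k}A_k$, we may take all $w_k=1$. For tuples $X=(X_1,\dots,X_K)$ we put $\langle X,X'\rangle=\operatorname{Re}\sum_k\operatorname{tr}X_k^HX_k'$, with norm $\|X\|_F$. We write $\|X\|$ for the largest spectral norm of an $X_k$, and $X_{ij}\in\mathbb F^K$ for the vector of $(i,j)$ entries. Matrices multiply tuples termwise. The Euclidean norm of a vector or of a $K\times K$ matrix is $|\cdot|$.

Let $\mathcal V$ be the set of tuples $B\Lambda B^H$. The problem is to minimize $\|A-X\|_F^2$ over $\mathcal V$.

### A. The Convex Program

For $v\in\mathbb F^K$, let $L(v)$ be the $\binom K2\times K$ matrix of the map $y\mapsto(v_ky_l-v_ly_k)_{k<l}$. Then

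$$L(u)^HL(v)=(u^Hv)I-vu^H. \tag{2}$$

Thus $L(v)$ annihilates $v$, and its other $K-1$ singular values equal $|v|$. Let $\mathcal KX$ be the block matrix with blocks $L(X_{ij})$. We have $\|\mathcal KX\|_F^2=(K-1)\|X\|_F^2$ and

$$\mathcal K(B\Lambda B^H)=(B\otimes I)\operatorname{diag}\{L(\lambda_j)\}(B\otimes I)^H .$$

So $\mathcal KX$ has rank at most $q=(K-1)M$ on $\mathcal V$. Define the convex function

$$h(Z)=\min\left\{\operatorname{tr}S:\begin{bmatrix}S&Z\\Z^H&P\end{bmatrix}\succeq0,\ P\preceq I,\ \operatorname{tr}P\le q\right\}.$$

Multiply the block matrix by $[I,-Y]$ on the left and by its adjoint on the right, and take the trace. For every $Y$, this gives

$$h(Z)\ge2\langle Y,Z\rangle-\sum_{i\le q}\sigma_i(Y)^2, \tag{3}$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. In particular, $h(Z)\ge\|Z\|_F^2$. Equality holds if $\operatorname{rank}Z\le q$, as one sees by taking $S=ZZ^H$ and the projector onto the range of $Z^H$ for $P$. Hence

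$$p(X)=\frac{h(\mathcal KX)}{2(K-1)}-\frac12\|X\|_F^2$$

is nonnegative and vanishes on $\mathcal V$. Our relaxation minimizes, over all Hermitian tuples,

$$J(X)=\|A-X\|_F^2+p(X)=\frac12\|X-2A\|_F^2+\frac{h(\mathcal KX)}{2(K-1)}-\|A\|_F^2. \tag{4}$$

This is a semidefinite program of polynomial size. Its unique solution $\Pi(A)$ is a proximal map evaluated at $2A$. Therefore $\Pi$ is 2-Lipschitz. It also commutes with unitary conjugation.

> **Convex joint diagonalization**
>
> Inputs: targets $A_k$, weights $w_k$, number of sources $M$.
>
> Algorithm:
> 1. Absorb the weights and compute $\hat X=\Pi(A)$.
> 2. If $\hat X\in\mathcal V$, it is a global minimizer of (1), since $J=C_{LS}$ on $\mathcal V$.
> 3. Factor $\hat X$ by any method for noise-free sets, such as the generalized eigendecomposition of two random combinations [5].

### B. A Certificate of Global Optimality

Let $K\ge3$, and let $(\hat B,\hat\Lambda)$ be a stationary point of (1). Assume that $\hat B$ has full column rank and that its profiles are nonzero and pairwise nonparallel. Complete $\hat B$ to an invertible matrix $V$, and set $\hat\lambda_j=0$ for $j>M$. Let $x_j$ be the orthogonal projector onto the span of $\hat\lambda_j$, so that $x_j=0$ for $j>M$. Put

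$$\hat X=\hat B\hat\Lambda\hat B^H,\qquad R=A-\hat X,\qquad\tilde R=V^HRV.$$

Stationarity means that

$$\tilde R_{jj}=0\quad(j\le M),\qquad x_i\tilde R_{ij}=x_j\tilde R_{ij}=0\quad(\text{all }i,j). \tag{5}$$

Let $\tilde Y$ have blocks $L(\tilde R_{ij})\Theta_{ij}$, where $\Theta_{jj}=0$ for $j\le M$ and otherwise

$$\Theta_{ij}=\begin{cases}2(x_j-x_i)x_j/|x_i-x_j|^2,&i,j\le M,\\ x_j,&j\le M<i,\\ (I-x_i)/(K-1-\operatorname{tr}x_i),&j>M.\end{cases} \tag{6}$$

*Proposition 1:* Let $\gamma=(K-1)\|V^{-1}\|^4\|\tilde Y\|/(2\min_{j\le M}|\hat\lambda_j|)$. For every tuple $X$,

$$|\langle R,X-\hat X\rangle|\le\gamma\left(\|X-\hat X\|_F^2+2p(X)\right). \tag{7}$$

If $\gamma\le1/4$, then $J(X)\ge J(\hat X)+\frac12\|X-\hat X\|_F^2$, so that $\Pi(A)=\hat X$.

*Proof:* Write $u=\tilde R_{ij}$ and $\Theta=\Theta_{ij}$. In each case, (5) and (6) give

$$(\operatorname{tr}\Theta)u-\Theta u=u,\qquad\Theta^T\hat\lambda_i=0,\qquad L(\hat\lambda_j)\Theta^T=0.$$

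By (2) and (5), these imply $\operatorname{tr}\tilde Y_{ij}^HL(v)=u^Hv$ for all $v$, as well as $\tilde Y_{ij}^HL(\hat\lambda_i)=0$ and $L(\hat\lambda_j)\tilde Y_{ij}^H=0$. Set $Y=(V^{-H}\otimes I)\tilde Y(V^{-1}\otimes I)$ and $Z=\mathcal K\hat X$. Then

$$\langle Y,\mathcal KX\rangle=\langle R,X\rangle,\qquad Y^HZ=0,\qquad ZY^H=0.$$

If $\gamma=0$, then $R=0$ and (7) is trivial. Otherwise take $t=\pm(K-1)/(2\gamma)$. Since $\|tY\|\le\sigma_q(Z)$, the $q$ largest singular values of $Z+tY$ are those of $Z$. Using $Z+tY$ as the test matrix in (3) yields

$$p(X)\ge\frac t{K-1}\langle R,X-\hat X\rangle-\frac12\|X-\hat X\|_F^2,$$

which is (7). The last claim follows from $J(X)-J(\hat X)=\|X-\hat X\|_F^2-2\langle R,X-\hat X\rangle+p(X)$. ∎

The proposition is deterministic. It can be used to test a stationary point found by AC–DC without solving (4). The tuple $X$ in it need not be Hermitian, so a certified $\hat X$ is also the best unconstrained approximation of tensor rank at most $M$.

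## III. Exactness at Constant SNR

Fix $K\ge8$, $\alpha\in(0,1/2)$, and a probability law $\nu$ on $\mathbb R^K$. Assume that $\nu$ has a bounded density and compact support not containing the origin. Let $\alpha N\le M\le(1-\alpha)N$.

Let $B\in\mathbb F^{N\times M}$ and $Z_1,\dots,Z_K\in\mathbb F^{N\times N}$ have independent centered Gaussian entries of variance $1/N$, circular if $\mathbb F=\mathbb C$. Independently of these, draw $\lambda_1,\dots,\lambda_M$ independently from $\nu$. The *tall model* is

$$A_k=B\Lambda_kB^H+\epsilon_kW_k,\qquad W_k=(Z_k+Z_k^H)/\sqrt2. \tag{8}$$

Both $B\Lambda_kB^H$ and $W_k$ have Frobenius norm of order $\sqrt N$, so the SNR is of order $\epsilon_k^{-2}$. Fixed weights only rescale $\nu$ and the $\epsilon_k$.

The *square model* consists of the compressions of (8) to the range of $B$. Its targets and its mixing matrix, again denoted $B$, are $M\times M$. The condition number of $B$ is close to $(1+\sqrt{M/N})/(1-\sqrt{M/N})$, which can be an arbitrarily large constant.

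*Theorem 1:* For every $\eta>0$ there is $\epsilon=\epsilon(K,\alpha,\nu,\eta)>0$ with the following property. If $0\le\epsilon_k\le\epsilon$ for all $k$, then in either model, with probability tending to one as $N\to\infty$:

1. The solution of (4) has the form $\hat X=\hat B\hat\Lambda\hat B^H$. The pair $(\hat B,\hat\Lambda)$ is the global minimizer of (1), unique up to scaling and permutation of columns.
2. Every $X\in\mathcal V$ satisfies $\|A-X\|_F^2\ge\|A-\hat X\|_F^2+\frac12\|X-\hat X\|_F^2$.
3. After scaling and permuting columns, $\|\hat B-B\|\le\eta$.

No bound is placed on the conditioning of the competitors in statement 2.

For recovery of $B$, a constant noise level is the best possible order. Indeed, take the tall model with all $\epsilon_k=\sigma$. Given the profiles, the mutual information between $B$ and $A$ is $O(N^2/\sigma^2)$. For any $M$ fixed lines, the prior probability that the columns of $B$ can be matched to them within distance $1/2$ is at most $M!\,e^{-cNM}$. By Fano's inequality, any estimator satisfies statement 3 with $\eta=1/2$ with probability at most $O(\sigma^{-2})+o(1)$.

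## IV. Proof of Theorem 1

We turn the noise on gradually and follow the minimizer. As long as Proposition 1 certifies it, it depends on the data in a Lipschitz manner. Gaussian concentration then shows that the certificate holds with room to spare.

Below, $C$ and $c$ denote positive constants depending only on $K,\alpha,\nu$. We first choose a small constant $\delta$ and put

$$\rho=\delta^2,\qquad g=N^{-0.45}.$$

We then choose $\epsilon\le\rho/3$ small, and finally $N$ large. Note that $N^{-1/2}=o(g^{1.1})$.

### A. Regular Instances

Let $\omega=(B,W_1,\dots,W_K)$, with the Frobenius norm $|\omega|$. Let $B_\perp$ be an orthonormal basis of the orthogonal complement of the range of $B$. Put $\bar B=[B,B_\perp]$ and $P_B=BB^+$, where $B^+$ is the pseudo-inverse.

For $t\in[0,1]$, consider $A=B\Lambda B^H+E$. In the tall model $E_k=t\epsilon_kW_k$. For the square model we take $E_k=t\epsilon_kP_BW_kP_B$, and compress at the end.

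Let $\Omega$ be the event that the singular values of $B$ lie in $[c_0,3]$ and all $\|W_k\|\le3$. For a suitable $c_0=c_0(\alpha)>0$, its probability tends to one. On $\Omega$ we have $\|E\|\le3\epsilon$, and $E$ is a $C\epsilon$-Lipschitz function of $\omega$.

An *instance* consists of $\omega$, $t$, and profiles in a fixed shell $c\le|\lambda_j|\le C$ containing the support of $\nu$. We call it *regular* if $\omega\in\Omega$ and there is a stationary point with $V=[\hat B,B_\perp]=\bar BU$ and all $U_{jj}=1$, such that

- **(R1)** $\|U-I\|\le\delta$;
- **(R2)** $\|R\|\le\rho$;
- **(R3)** $|x_i-x_j|\ge g$ for distinct $i,j\le M$;
- **(R4)** $\|\tilde R_{QQ}\|\le\delta\,(\operatorname{diam}\{x_j:j\in Q\})^{1.1}$ for every $Q\subseteq\{1,\dots,M\}$ with $|Q|\ge2$.

Padding $\Lambda$ and $\hat\Lambda$ with zeros, we have

$$U\hat\Lambda U^H=\Lambda+\bar B^{-1}(E-R)\bar B^{-H}. \tag{9}$$

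So a regular instance has $|\hat\lambda_j-\lambda_j|\le C\delta$.

Apply Lemma A1 to the entries of the kernel $y/|y|^2$. By (R4), the blocks of $\tilde Y$ with $i,j\le M$ form a matrix of norm at most $C\delta\sum_r r^{0.1}\le C\delta$, where $r\le4$ runs over powers of two. The remaining blocks contribute at most $C\|\tilde R\|\le C\rho$. Hence

$$\gamma\le C\delta\quad\text{and}\quad\hat X=\Pi(A)\qquad\text{for every regular instance.} \tag{10}$$

Our goal is to prove regularity at $t=1$.

### B. Comparison of Two Instances

*Lemma 1:* Let $U,U'$ be within $1/10$ of $I$ and agree with $I$ in their last $N-M$ columns. Let $\hat\Lambda,\hat\Lambda'$ have profiles of length in $[c,C]$ for $j\le M$, and zero profiles for $j>M$. Suppose that $\|U\hat\Lambda U^H-U'\hat\Lambda'U'^H\|_F\le s$, and put $O=U^{-1}U'$. Then

$$\sum_j|x_j-x_j'|^2+\sum_{i,j}|x_i-x_j|^2\left(|O_{ij}|^2+|(O^{-1})_{ij}|^2\right)\le Cs^2. \tag{11}$$

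If also $U,U'$ have unit diagonals and the $x_j$ satisfy (R3), then $\|U-U'\|_F+\|\hat\Lambda-\hat\Lambda'\|_F\le Cs/g$.

*Proof:* The tuple $O\hat\Lambda'-\hat\Lambda O^{-H}$ has Frobenius norm at most $Cs$. Its $(i,j)$ entry is $O_{ij}\hat\lambda_j'-\overline{(O^{-1})_{ji}}\,\hat\lambda_i$. For $i,j\le M$, the length of this vector is at least

$$c|x_i-x_j'|\max\{|O_{ij}|,|(O^{-1})_{ji}|\}.$$

Since $|O_{jj}|\ge1/2$, the first sum in (11) is bounded as claimed. We may then replace $x_j'$ by $x_j$, because $O$ and $O^{-1}$ have bounded rows and columns. The entries with exactly one index above $M$ bound the lower left blocks of $O$ and $O^{-1}$. Their upper right blocks vanish. This proves (11).

Under (R3), the off-diagonal part of $O$ has Frobenius norm at most $Cs/g$. The identity $1=O_{jj}+\sum_{l\ne j}U_{jl}O_{lj}$ then gives $\|O-I\|_F\le Cs/g$, and the last claim follows. ∎

Taking $s=0$ shows that a regular instance determines $\hat B$ and $\hat\Lambda$. Lemma 1 and Proposition 1 also show that the Hessian of (1), in the parameters normalized by $U_{jj}=1$, is positive definite there. By the implicit function theorem, *the stationary point of a regular instance continues smoothly to all nearby targets*. The bound $\gamma\le C\delta$ persists in a neighborhood.

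*Lemma 2:* Let $A$ and $A'=TAT^H+\Delta$ have stationary points with $\gamma\le C\delta$, where $\|T\|,\|T^{-1}\|\le C$. Then

$$\|\hat X'-T\hat XT^H\|_F+\|R'-R\|_F\le C\left(\|(T-I)R\|_F+\|(T-I)^HR\|_F+\|\Delta\|_F\right).$$

*Proof:* Let $D=\hat X'-T\hat XT^H=TRT^H+\Delta-R'$. Then

$$\|D\|_F^2=\langle TRT^H-T^{-H}RT^{-1}+\Delta,D\rangle+\langle R,T^{-1}DT^{-H}\rangle-\langle R',D\rangle.$$

The set $\mathcal V$ is invariant under congruence, so (7) bounds the last two terms by $C\delta\|D\|_F^2$. Moreover,

$$\|TRT^H-R\|_F\le C\|(T-I)R\|_F,\qquad\|T^{-H}RT^{-1}-R\|_F\le C\|(T-I)^HR\|_F.$$

This bounds $D$, and hence $R'-R$. ∎

Consider two regular instances with the same profiles. Aligning principal vectors, choose $B_\perp'$ so that $\|B_\perp-B_\perp'\|_F\le\|P_B-P_{B'}\|_F\le C\|B-B'\|_F$. Define

$$s=\|U\hat\Lambda U^H-U'\hat\Lambda'U'^H\|_F+\|\bar B^HR\bar B-\bar B'^HR'\bar B'\|_F .$$

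Lemma 2 with $T=\bar B'\bar B^{-1}$ gives

$$s\le C\rho\|B-B'\|_F+C\|E-E'\|_F. \tag{12}$$

The columns of $U$ are very sensitive to the data, because of the factor $1/g$. We therefore work with smooth averages of them.

Fix reference points $\bar x_1,\dots,\bar x_M$. A *bump* with center $j$ and dyadic radius $r\in[g/100,4]$ is the diagonal matrix $f$ with

$$f_i=\min\{1,(2-|\bar x_i-\bar x_j|/r)_+\}\quad(i\le M),\qquad f_i=0\quad(i>M).$$

Put

$$G_f=UfU^{-1},\qquad F_f=U^{-H}f\tilde RfU^{-1}.$$

Their leading $M\times M$ blocks do not depend on the choice of $B_\perp$.

*Lemma 3:* If $x_i$ and $x_i'$ are within $g/10$ of $\bar x_i$ for all $i\le M$, then $\|G_f-G_f'\|_F\le Cs/r$ and $\|F_f-F_f'\|_F\le Cs$.

*Proof:* By (R3), pairwise distances in the three configurations agree within a factor of two. Write $[O,f]=Of-fO$. Since $G_f'-G_f=U[O,f]U'^{-1}$ and $|f_i-f_l|\le C|x_i-x_l|/r$, the first bound follows from (11).

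For the second, write $\simeq$ for equality up to Frobenius norm $Cs$. We have $\tilde R'\simeq O^H\tilde RO$, and so

$$\begin{aligned}U'^H(F_f'-F_f)U'&\simeq[O,f]^H\tilde ROf+O^Hf\tilde R[O,f]\\&\simeq\left(f\tilde R'[f,O^{-1}]O\right)^H+O^Hf\tilde R[O,f].\end{aligned}$$

Split $\{1,\dots,M\}$ according to the distance from $\bar x_j$. Use the ball of radius $r'=8r$, and the annuli $(r'/2,r']$ for dyadic $r'\ge16r$. If $i$ belongs to the piece labeled $r'$, then $|f_i-f_l|\le C|x_i-x_l|/r'$ for every $l$.

By (11), the rows of $[O,f]$ in that piece have Frobenius norm at most $Cs/r'$. By (R4), the corresponding columns of $f\tilde R$ have spectral norm at most $C\delta r'^{1.1}$. The indices above $M$ contribute at most $C\rho s$. Only pieces with $r'\le32$ are nonempty, so summation gives $\|f\tilde R[O,f]\|_F\le C\delta s$. The same argument bounds $f\tilde R'[f,O^{-1}]$. ∎

### C. Separation of the Fitted Profiles

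We cannot infer the separation of the fitted profiles from that of the true ones, since we only know them to be $C\delta$-close. We use the density of $\nu$ instead.

*Lemma 4:* Fix $t$. The probability that the instance is regular but fails either of the following properties is $O(N^{-1.15})$:

- $|x_i-x_j|\ge2g$ for distinct $i,j\le M$;
- every ball of radius $r\ge g/100$ contains at most $CNr^{2.2}$ of the points $x_1,\dots,x_M$.

*Proof:* Write $\theta_j=\lambda_j/|\lambda_j|$ and $\hat\theta_j=\hat\lambda_j/|\hat\lambda_j|$. Fix $\omega$, an index set $Q$, all lengths $|\lambda_j|$, and the directions outside $Q$. Compare two regular instances with these data, and let $d=\|\Lambda-\Lambda'\|_F$.

Set $X''=\hat B(\hat\Lambda+\Lambda'-\Lambda)\hat B^H$. Then $D=\hat X'-X''$ equals $R-R'+\Delta$ with $\|\Delta\|_F\le C\delta d$. Stationarity gives $\langle R,X''-\hat X\rangle=0$. Since $\Pi$ is Lipschitz, $\|\hat X'-\hat X\|_F\le Cd$. So (7) yields

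$$\|D\|_F^2=\langle R,\hat X'-\hat X\rangle-\langle R',D\rangle+\langle\Delta,D\rangle\le C\delta\left(d^2+\|D\|_F^2\right).$$

By Lemma 1, the directions $\hat\theta_j'$ are within total Euclidean distance $C\sqrt\delta\,d$ of the directions of $\lambda_j'+z_j$, where $z_j=\hat\lambda_j-\lambda_j$. There is no sign ambiguity, because $\hat\lambda_j'$ and $\lambda_j'+z_j$ are both within $C\delta$ of $\lambda_j'$.

Now $\hat\theta_j$ is the direction of $\lambda_j+z_j$. The map $\lambda\mapsto(\lambda+z_j)/|\lambda+z_j|-\lambda/|\lambda|$ is $C\delta$-Lipschitz on the sphere $|\lambda|=|\lambda_j|$. Therefore, for small $\delta$,

$$|\hat\theta_Q-\hat\theta_Q'|\ge\tfrac12|\theta_Q-\theta_Q'|.$$

Thus the inverse of $\theta_Q\mapsto\hat\theta_Q$ expands surface measure by at most $C^{|Q|}$. The law $\nu$ is dominated by a multiple of Lebesgue measure on the shell. Hence, restricted to regular instances, the law of $\hat\theta_Q$ has density at most $C^{|Q|}$.

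With $|Q|=2$, the first property fails with probability at most $CN^2g^{K-1}=O(N^{-1.15})$. This is where $K\ge8$ is used.

A fixed ball of radius $r\le4$ contains $m$ or more points with probability at most $\binom Mm(Cr^{K-1})^m$. This is at most $e^{-m}$ when $m\ge C'Nr^{2.2}$. Since $Ng^{2.2}=N^{0.01}$, a union bound over dyadic radii and a polynomial net of centers proves the second property. ∎

Let $t_l=l/N$ for $0\le l\le N$, and let $\mathcal C$ be the union of the events of Lemma 4 over these times. Its probability is $o(1)$. Outside a set of profile arrays of probability $o(1)$, the following hold:

- the conditional probability of $\mathcal C$ given the profiles is $o(1)$, by Markov's inequality;
- the true profiles satisfy (R3), so that every $\omega\in\Omega$ is regular at $t=0$;
- every $\lambda_i$ has at least $\beta N$ profiles within distance $d$.

In the last item, $d>0$ is a constant to be chosen in Lemma 5, and $\beta>0$ depends only on $d,\alpha,\nu$. To see this item, cover the support of $\nu$ by finitely many balls of radius $d/2$ and positive mass.

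*From now on we fix such profiles, and probabilities refer to $\omega$.* Let $\mathcal G_l$ be the event of regularity at time $t_l$.

### D. Spectral Norm of the Residual

Estimate (12) cannot improve (R2), since its constant is itself proportional to $\rho$. We need the finer form of Lemma 2, together with Lemma A3.

*Lemma 5:* If $\epsilon$ is small enough and $\Pr(\mathcal G_l)=1-o(1)$, then $\|R\|\le\rho/2$ on $\mathcal G_l$, except with probability $e^{-c\rho^2N}$.

*Proof:* Regard $R$ as the matrix $[R_1,\dots,R_K]$, let $P_\perp=I-P_B$, and put

$$H=\begin{bmatrix}R\\P_\perp R\\B^+R\end{bmatrix}.$$

We extend $H$ to all $\omega$ in three steps.

1. Project $B$ and each $W_k$ onto the spectral ball of radius 4.
2. Replace $B^+$ everywhere by $\chi(B^HB)B^H$, where $\chi(y)=\min\{1/y,2/c_0^2\}$.
3. Let $R$ be the projection of $A-\Pi(A)$ onto the unit spectral ball of tuples.

These changes have no effect near a regular instance. They make $H$ bounded and $C$-Lipschitz in the Frobenius norm.

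Denote by a dot the derivative in a direction $\dot\omega$. On $\mathcal G_l$, Lemma 2 with $T=I+(B'-B)B^+$ gives

$$\|\dot R\|_F\le C\left(\|\dot BB^+R\|_F+\|\dot B^HR\|_F+\epsilon|\dot\omega|\right).$$

The derivatives of $B^+$ and $P_\perp$ are, respectively,

$$-B^+\dot BB^++(B^HB)^{-1}\dot B^HP_\perp,\qquad-P_\perp\dot BB^+-(B^+)^H\dot B^HP_\perp.$$

With $\Xi=\operatorname{diag}(\dot B^H,\dot B^H,\dot B)/\sqrt3$, we obtain almost everywhere

$$\|\dot H\|_F\le C\|\Xi H\|_F+C\left(\epsilon+\mathbf 1_{\mathcal G_l^c}\right)|\dot\omega|.$$

Lemma A3 now gives

$$\mathbb E\|H\|^2\le C\left(\|\mathbb EHH^H\|+\epsilon^2\right)+o(1). \tag{13}$$

It suffices to bound the three diagonal blocks of $\mathbb EHH^H$. Comparing $J$ at $\Pi(A)$ and at $A-E$ gives $\|R\|_F\le\|E\|_F$. So each block has trace at most $C\epsilon^2N$. The first two blocks are scalar by unitary invariance, and hence have norm at most $C\epsilon^2$.

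Changing the sign of a column of $B$ leaves $A$ unchanged. So the third block is diagonal, with entries $\phi_j$, say. Exchanging columns $i$ and $j$ of $B$ preserves the law of $\omega$ and exchanges two rows of $B^+$. It changes $A$ by at most $C|\lambda_i-\lambda_j|$ in Frobenius norm. Thus $|\sqrt{\phi_i}-\sqrt{\phi_j}|\le C|\lambda_i-\lambda_j|$. Averaging over the neighbors of $\lambda_i$ gives

$$\phi_i\le C(d^2+\epsilon^2/\beta).$$

Choose $d$, and then $\epsilon$, so that (13) gives $\mathbb E\|H\|\le\rho/4$ for large $N$. Gaussian concentration for $\|H\|$ completes the proof. ∎

### E. Estimates at Every Scale

Assume again that $\Pr(\mathcal G_l)=1-o(1)$. At the fixed time $t_l$, (12) reads $s\le C\rho|\omega-\omega'|$.

By (11) and Lemma A2, each $x_j$ is within $C\sqrt{\log N/N}=o(g)$ of a constant on $\mathcal G_l$. The exceptional sets have total probability at most $N^{-4}$. Take as reference points the $x_j$ of one nonexceptional sample in $\mathcal G_l\setminus\mathcal C$. Let $\mathcal G'$ be the part of $\mathcal G_l$ on which all $|x_j-\bar x_j|\le g/20$. Then $\Pr(\mathcal G_l\setminus\mathcal G')\le N^{-4}$.

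Changing signs of columns of $B$ preserves $\mathcal G'$ and the law of $\omega$. It conjugates the leading blocks of $G_f$ and $F_f$ by the sign matrix. Their off-diagonal entries therefore have mean zero conditionally on $\mathcal G'$.

For a bump of radius $r$, let $S^*$ be the deterministic set of indices whose reference points lie within $64r$ of its center. By the choice of the reference points, $|S^*|+\log N\le CNr^{2.2}$. Write "off" for the off-diagonal part. Lemmas 3 and A2 give

$$\|\operatorname{off}(F_f)_{S^*S^*}\|\le C\rho r^{1.1},\qquad\|\operatorname{off}(G_f)_{S^*S^*}\|\le C\rho r^{0.1}. \tag{14}$$

There are $O(N\log N)$ bumps, so (14) holds for all of them on $\mathcal G'$, except with probability $N^{-3}$.

Let $S=\{i:f_i>0\}$ and $\Gamma=(U^{-1})_{SS}$, so that $\|\Gamma-I\|\le2\delta$. We have $(F_f)_{SS}=\Gamma^H(f\tilde Rf)_{SS}\Gamma$. By (5), $f\tilde Rf$ has zero diagonal. Hence

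$$\|f\tilde Rf\|\le\|\operatorname{off}(F_f)_{SS}\|+C\delta\|f\tilde Rf\|,$$

and therefore

$$\|f\tilde Rf\|\le C\rho r^{1.1}. \tag{15}$$

Next let $(Q,Q')$ be an $r$-pair of the reference points, as defined in the Appendix. Take a bump of radius $r/16$ centered in $Q'$. Then $f=1$ on $Q'$, and $Q\subseteq S^*\setminus S$. Since $(G_f)_{QS}=U_{QS}f_{SS}\Gamma$, (14) gives $\|U_{QQ'}\|\le C\rho r^{0.1}$. By Lemma A1 with the constant kernel, the leading block $U_{11}$ of $U$ satisfies $\|U_{11}-I\|\le C\rho$.

Finally, the lower left block of (9) gives $\|U_{21}\hat\Lambda_kU_{11}^H\|\le C\rho$ for every $k$, where $\hat\Lambda_k$ is now $M\times M$. Since $\sum_k\hat\Lambda_k^2\succeq cI$, we get $\|U_{21}\|\le C\rho$. Thus

$$\|U-I\|\le C\rho. \tag{16}$$

### F. Continuation

Take $\omega\in\mathcal G_l\setminus\mathcal C$ outside the exceptional sets of Sections IV-D and IV-E. Their total probability is at most $N^{-2}$. We claim that the instance is regular throughout $[t_l,t_{l+1}]$.

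Suppose that it is regular at some time in this interval, and mark that time by primes. By (12), $s\le CN^{-1/2}$. So $R$ has moved by $o(1)$. By Lemma 1, each $x_j$ has moved by $o(g)$ and $U$ by $o(1)$. Lemma 3 and (15) give

$$\|f\tilde R'f\|\le C\rho r^{1.1}+CN^{-1/2}\le C'\rho r^{1.1}.$$

Every set $Q$ in (R4) lies in $\{i:f_i=1\}$ for a bump whose radius is at most a constant times the diameter of $Q$. Recall that $\rho=\delta^2$ with $\delta$ small. Together with (16) and Lemmas 4 and 5, this shows that (R1)–(R4) all hold *strictly* at the primed time.

The stationary point continues smoothly, so the set of regular times is open in the interval. It is closed by compactness, and it contains $t_l$. This proves the claim.

Starting from $\mathcal G_0=\Omega$, induction gives

$$\Pr(\mathcal G_l^c)\le\Pr(\Omega^c)+\Pr(\mathcal C)+lN^{-2}.$$

The right side is $o(1)$ uniformly in $l\le N$, which supplies the hypothesis used at each step. Hence the instance at $t=1$ is regular with probability tending to one.

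For the tall model, (10) and Proposition 1 now give exactness and statement 2. The matrix $\hat B$ has full column rank and pairwise nonparallel profiles, so the factors are essentially unique by Kruskal's theorem [18]. Statement 3 follows from (R1) when $3\delta\le\eta$.

For the square model, conjugation by $2P_B-I$ fixes $A$, and so it fixes $\Pi(A)$. This forces $U_{21}\hat\Lambda_kU_{11}^H=0$ for all $k$, whence $U_{21}=0$. The columns of $\hat B$ thus lie in the range of $B$. They give a stationary point of the compressed problem, with the same profiles and the same leading block of $\tilde R$. Again $\gamma\le C\delta$, and the same conclusions follow. ∎

## V. Conclusion

We gave a semidefinite relaxation of the LS joint diagonalization criterion and an explicit certificate of its exactness. In the Gaussian models of Section III, the relaxation is exact up to a noise level that does not depend on the dimension. In that range, the LS estimate exists, is essentially unique, and is computed by a convex program of polynomial size.

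The theorem has limits. The constant $\epsilon$ is not optimized, and we do not claim that $K\ge8$ is necessary. Square mixing matrices with independent Gaussian entries are not covered, because their condition number grows with $N$. Neither is the complex "symmetrical" problem of [1]. Finally, we do not prove that AC–DC itself reaches the global minimizer.

## Appendix
## Three Matrix Inequalities

Let $x_1,\dots,x_M$ be distinct points in a Euclidean space of fixed dimension. For each dyadic $r$, tile the space by cubes of diameter $r/20$. Call $(Q,Q')$ an *$r$-pair* if $Q$ and $Q'$ are the index sets of two cubes and $r/2\le|x_i-x_j|\le2r$ for some $i\in Q$, $j\in Q'$.

*Lemma A1:* Let $\kappa$ be smooth away from the origin and homogeneous of degree $-m$. If $F$ has zero diagonal, then

$$\left\|[\kappa(x_i-x_j)F_{ij}]_{i\ne j}\right\|\le C_\kappa\sum_rr^{-m}\max_{r\text{-pairs}}\|F_{QQ'}\|.$$

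*Proof:* Choose a smooth $\psi$ supported in $1/2\le|y|\le2$ with $\sum_r\psi(y/r)=1$ for $y\ne0$. Then $\kappa(y)=\sum_rr^{-m}(\kappa\psi)(y/r)$.

In the term of scale $r$, only blocks of $F$ on $r$-pairs matter. Each cube has boundedly many partners, so the matrix formed by these blocks has norm at most $C\max\|F_{QQ'}\|$. By Fourier inversion, entrywise multiplication by $(\kappa\psi)((x_i-x_j)/r)$ is an integral of conjugations by diagonal unitary matrices. The total mass of this integral is finite and independent of $r$. ∎

In the next two lemmas, $\omega$ is a centered Gaussian vector with covariance at most $2I/N$. The first is a standard consequence of concentration.

*Lemma A2:* Let $\Pr(\mathcal G)\ge1/2$. Let $F$ be an $m\times m$ matrix function that is $\ell$-Lipschitz on $\mathcal G$ in the Frobenius norm. Then on $\mathcal G$, except with probability $N^{-5}$,

$$\|F-\mathbb E[F\mid\mathcal G]\|\le C\ell\sqrt{(m+\log N)/N}.$$

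*Proof:* For unit vectors $u,v$, extend $\operatorname{Re}u^HFv$ to an $\ell$-Lipschitz function on the whole space. Its deviation from its mean exceeds $a$ with probability at most $2e^{-Na^2/(4\ell^2)}$. In particular, its mean is within $C\ell/\sqrt N$ of its conditional mean on $\mathcal G$. A union bound over $u,v$ in a $1/4$-net of the sphere, of size at most $9^{2m}$, finishes the proof. ∎

The last lemma bounds a random matrix whose derivative is controlled only by the matrix itself.

*Lemma A3:* Let $H(\omega)$ be a bounded Lipschitz matrix function with at most $3N$ rows. Suppose that, for almost every $\omega$ and every direction $\dot\omega$,

$$\|\dot H\|_F\le\ell\,\|\Xi(\dot\omega)H\|_F+\zeta(\omega)|\dot\omega|.$$

Here $\Xi(\dot\omega)$ does not depend on $\omega$, and $\|\Xi(\dot\omega)\|_F\le|\dot\omega|$. Then

$$\mathbb E\|H\|^2\le C_\ell\left(\|\mathbb EHH^H\|+\mathbb E\zeta^2\right).$$

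*Proof:* We use the Maurey–Pisier inequality [19]. For a Lipschitz map $\Phi$ into a finite-dimensional normed space and an independent copy $\omega'$ of $\omega$, it states that

$$\mathbb E\|\Phi-\mathbb E\Phi\|\le\frac\pi2\,\mathbb E\|D\Phi(\omega)\omega'\|.$$

Suppose that $\Phi$ takes values in the Hermitian matrices of size at most $3N$. Conditionally on $\omega$, the net argument above applies to the linear function $D\Phi(\omega)\omega'$. This gives

$$\mathbb E\|\Phi-\mathbb E\Phi\|\le C\,\mathbb E\sup_{|\dot\omega|=1}\|\dot\Phi\|_F. \tag{17}$$

Write $\omega=n^{-1/2}(\omega_1+\dots+\omega_n)$ with independent copies $\omega_i$. Let $\mathbb E_i$ denote conditioning on the first $i$ of them. Put

$$\Phi_i=\mathbb E_iHH^H,\qquad v_i=\|\Phi_i\|,\qquad e_i=\mathbb E_i\zeta^2.$$

For every fixed matrix $T$, we have $\mathbb E_i\|TH\|_F^2\le v_i\|T\|_F^2$. Take a Hermitian $T$ with $\|T\|_F=1$, and differentiate $\Phi_i$ with respect to $\omega_i$ in a unit direction. By the Cauchy–Schwarz inequality,

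$$|\operatorname{tr}T\dot\Phi_i|\le\frac2{\sqrt n}\,\mathbb E_i\left[\|TH\|_F\|\dot H\|_F\right]\le\frac2{\sqrt n}\sqrt{v_i}\left(\ell\sqrt{v_i}+\sqrt{e_i}\right).$$

Applying (17) in the variable $\omega_i$ yields

$$\mathbb Ev_i\le\mathbb Ev_{i-1}+\frac{C(\ell+1)}{\sqrt n}\left(\mathbb Ev_i+\mathbb E\zeta^2\right).$$

Choose $n$, depending only on $\ell$, so that the coefficient is at most $1/2$. Then $\mathbb Ev_i+\mathbb E\zeta^2$ at most doubles at each of the $n$ steps. Since $v_0=\|\mathbb EHH^H\|$ and $v_n=\|H\|^2$, the lemma follows. ∎

## References

[1] A. Yeredor, "Non-orthogonal joint diagonalization in the least-squares sense with application in blind source separation," *IEEE Trans. Signal Processing*, vol. 50, 2002.

[2] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

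[3] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[4] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," arXiv:1306.5825, 2013.

[5] H. He and D. Kressner, "A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence," arXiv:2402.16557, 2024.

[6] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228, 2026.

[7] E. Evert and L. De Lathauwer, "Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor," *SIAM J. Matrix Anal. Appl.*, vol. 43, 2022.

[8] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Math. Program.*, vol. 193, 2022.

[9] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, 1983.

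[10] J. M. Landsberg and G. Ottaviani, "Equations for secant varieties of Veronese and other varieties," *Ann. Mat. Pura Appl.*, vol. 192, 2013.

[11] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv:2411.14344, 2024.

[12] V. Larsson and C. Olsson, "Convex low rank approximation," *Int. J. Comput. Vis.*, vol. 120, 2016.

[13] C. Grussler, A. Rantzer, and P. Giselsson, "Low-rank optimization with convex constraints," *IEEE Trans. Automat. Contr.*, vol. 63, 2018.

[14] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Math. Program.*, vol. 163, 2017.

[15] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[16] L. Erdős and H.-T. Yau, *A Dynamical Approach to Random Matrix Theory*. Providence, RI: Amer. Math. Soc., 2017.

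[17] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

[18] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Berlin, Germany: Springer, 1986.
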